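\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Eff}{Eff}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tA}{\tilde A}
\newcommand{\eps}{\varepsilon}

\title{\bf Elastic I-optimal Design of Generalized Linear Models with Many Factors: A Polynomial-Time Approximation Scheme and a Hardness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

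\begin{abstract}
Algorithms for prediction-oriented design of generalized linear models (GLMs) usually guarantee efficiency only relative to a candidate pool, and a grid that covers the experimental region is exponentially large in the number $d$ of factors. We show that this exponential cost can be avoided for classical I-optimality. For first-order logistic, probit, complementary log-log and Poisson models on $[-1,1]^d$, with arbitrary regression coefficients, a design with efficiency $1-\eps$ relative to the whole cube is constructed from the moment matrix of the criterion in $\exp\{O(\eps^{-9})\}\,d^{O(1)}$ operations. For the Elastic I-optimality of Li and Deng, which allows any prediction measure, the same bound holds with $\eps$ replaced by $\eps/\kappa$, where $\kappa$ measures the total correlation between the factors. Some restriction on the measure is necessary: in general it is NP-hard to guarantee any fixed efficiency above $2/\pi$, for every link function. For the linear model this threshold is sharp.
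\end{abstract}

\noindent{\it Keywords:} Approximation scheme; Candidate pool; Computational complexity; I-optimality; Sequential algorithm

\section{Introduction}

Generalized linear models are the standard tool for experiments with binary or count responses, and many such experiments are run in order to predict the response. Consider $d$ quantitative factors $x\in\Omega=[-1,1]^d$ and the first-order model
\[
\E[Y(x)]=\mu(\eta(x)),\qquad \eta(x)=\beta^Tg(x),\qquad g(x)=(1,x^T)^T,
\]
where $\mu$ is the inverse link and $\beta=(\beta_0,\dots,\beta_d)^T$. An approximate design $\xi$ puts weights $\lambda_i\ge0$, with sum one, on points $x_i\in\Omega$. Its Fisher information matrix is
\[
\mI(\xi)=\sum_i\lambda_iw(x_i)g(x_i)g(x_i)^T,\qquad
w(x)=\omega(\eta(x))=\frac{\mu'(\eta(x))^2}{\operatorname{var}Y(x)}.
\]
We study locally optimal designs, so a value of $\beta$ is given.

Li and Deng \cite{LD} proposed the Elastic I-optimality (EI-optimality), which averages the prediction variance over a probability measure $F$ chosen by the experimenter. The uniform measure gives the classical I-optimality. Their algorithm, like that of Yang, Biedermann and Tang \cite{YBT}, scans a finite candidate pool at every iteration. They identified the size of the pool as a main limitation. For large $d$ they suggested Sobol points, and they raised the possibility of using $F$ itself to guide the choice of candidates.

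To our knowledge, no method has been shown to reach a prescribed efficiency in time polynomial in $d$. The grid exploration of Harman, Filov\'a and Rosa \cite{HFR} works well in practice but has no convergence guarantee. The ForLion algorithm \cite{HLMY} certifies D-optimality provided that a nonconcave sensitivity function is maximized globally. The explicit logistic and probit designs of Yang, Zhang and Huang \cite{YZH} require one unbounded factor, and the explicit Poisson designs of Russell et al.\ \cite{RWLE} concern D-optimality with sufficiently large slopes. Closest to this work, Pillai et al.\ \cite{PPF} study D-optimal designs for linear models over exponentially large sets. For first-order models they search for a new support point with Nesterov's $2/\pi$-approximation \cite{Nes} for maximizing a positive semidefinite quadratic form on the cube. Bri\"et, Regev and Saket \cite{BRS} proved that improving this constant is NP-hard. Efficiency close to one therefore cannot come from a better general-purpose search step.

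The contribution of this work has three parts.
(1) We give a deterministic algorithm with EI-efficiency $1-\eps$ whose cost is a fixed polynomial in $d$, times a factor that depends only on $\eps$ and on a correlation index $\kappa$ (Theorem \ref{thm:main}).
(2) We show that $\kappa$ is bounded by an absolute constant for classical I-optimality and many other product measures, uniformly in $d$ and $\beta$ (Proposition \ref{pro:kappa}).
(3) We show that for unrestricted $F$ the design problem itself, and not only its search step, is NP-hard beyond efficiency $2/\pi$ (Theorem \ref{thm:hard}).

The main observation is that all but a bounded number of factors can be arranged in small groups whose members are nearly exchangeable for the criterion. On designs that are symmetric within groups, the sensitivity function is a separable function plus a quadratic form of bounded rank, and it can be maximized by solving knapsack problems. Symmetrization of designs \cite{Puk}, geometric rounding and dynamic programming for packing problems \cite{IK,KK}, and Wynn's iteration \cite{Wyn} are classical. The new step is to show that the grouping costs little efficiency, whatever the size of the coefficients.

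Section \ref{sec:crit} defines the criterion and the correlation index. Section \ref{sec:group} develops the grouping, and Section \ref{sec:alg} gives the algorithm and the hardness result. Examples follow in Section \ref{sec:ex} and a discussion in Section \ref{sec:disc}. The proofs are collected in the Appendix.

\section{The EI-Optimality Criterion with Many Factors}\label{sec:crit}

We assume that $\mu'$ is continuous and nonzero and that $\omega$ is positive and log-concave on $\R$. Example 1 verifies this for the usual models. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, $\preceq$ is the Loewner order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms.

\begin{defn}[Li and Deng \cite{LD}]
For a probability measure $F$ on $\Omega$, the \textbf{EI-criterion} is
\[
\EI(\xi)=\tr\big(A\,\mI(\xi)^{-1}\big),\qquad A=\int_\Omega g(x)g(x)^T\mu'(\eta(x))^2\,dF(x).
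\]
Its infimum over all nonsingular designs on $\Omega$ is denoted by $\EI^*$, and $\Eff(\xi)=\EI^*/\EI(\xi)$.
\end{defn}

Up to a scalar, $A=\E[g(X)g(X)^T]$, where $X$ follows the distribution $F_\beta$ proportional to $\mu'(\eta)^2\,dF$.

\begin{defn}
Let $R$ be the correlation matrix of $X\sim F_\beta$, with $R_{ii}=1$ and $R_{ij}=0$ $(j\ne i)$ if $X_i$ is constant. The \textbf{correlation index} is $\kappa=1+\|R-\Id\|_F$.
\end{defn}

The index is computable from $A$, and $\|R\|\le\kappa\le d+1$. Even for uniform $F$, the measure $F_\beta$ may concentrate on a thin slab or near a corner of the cube. Its total correlation nevertheless stays bounded.

\begin{pro}\label{pro:kappa}
Let $F$ be a product measure.
(i) For the log link and the identity link, $\kappa=1$.
(ii) If $|\mu'|$ is log-concave and each marginal of $F$ is a point mass or has a log-concave density, then $\kappa\le C$ for all $d$ and $\beta$.
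\end{pro}

\section{Reduction to Groups of Exchangeable Factors}\label{sec:group}

\subsection{Properties of the Optimal Value}

We first discard the uninformative part of the cube. This removes the size of $\beta$ from the problem.

\begin{lem}\label{lem:normal}
Removing the points with $w(x)<\max_\Omega w/36$ does not change $\EI^*$. After an affine change of each factor and a rescaling of $w$ and $A$, which preserve $\kappa$ and all efficiencies, the remaining region and the weight have the form
\[
\cY=\{y\in[0,1]^d:\ b^Ty\in T\},\qquad w(y)=\omega(b^Ty).
\]
Here $b\in[0,2]^d$, $\sum_ib_i\ge2$, $T=[1-\tau,1+\tau]$ with $0<\tau\le1$, and $\omega$ is log-concave on $T$ with $1/36\le\omega\le1$. Moreover, $A=\E[g(X)g(X)^T]$ for a random vector $X$ with nonnegative coordinates.
\end{lem}

We use this standard form until the end of Section \ref{sec:seq}. The vector $X$ need not lie in $\cY$. Let $q=(1,\dots,1)^T/\sum_ib_i$, so that $b^Tq=1$ and $q_i\le1/2$. Define a $(d+1)\times d$ matrix $P$, an affine map $f$ and a norm on $\R^d$ by
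\[
Pz=\begin{pmatrix}0\\ z-(b^Tz)q\end{pmatrix},\qquad f(t,y)=g(tq)+Py,\qquad
\|z\|_*=\max\Big\{\|z\|_\infty,\ \sum_ib_i|z_i|\Big\}.
\]
Then $g(y)=f(b^Ty,y)$. The norm measures how much information is available in the direction $Pz$.

\begin{lem}\label{lem:elem}
Let $\|z\|_*\le1$.
(i) There is an explicit design on $\cY$ with at most two points and information at least $Pzz^TP^T/576$.
(ii) If $z\ge0$, there is an explicit design on $\cY$ with $O(d^2)$ points and information at least $P\diag(z)P^T/5184$.
\end{lem}

Let $m=\E X$ and $D_i=\operatorname{var}X_i$, and put
\[
a=\sum_j\sqrt{b_jD_j},\quad s_i=D_i+a\sqrt{b_iD_i},\quad L=\sum_is_i,\quad
\Lambda^2=\max\{1,\max_i(m_i^2+D_i)\}.
\]
Let $V_i=D_i/s_i$, with $0/0=0$ here and below. One may think of $s_i$ as the contribution of factor $i$ to the criterion when a design gives that factor variance $V_i$.

\begin{lem}\label{lem:lower}
We have $\|V\|_*\le1$, $\ \Lambda^2\le\EI^*$, $\ \|m\|_*^2\le4\,\EI^*$ and $L\le3\kappa\,\EI^*$.
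\end{lem}

\subsection{A Symmetric Surrogate of the Criterion}

Let $\eps$ be below a sufficiently small absolute constant, and set $k=\lceil\kappa^2/\eps^2\rceil$ and $\gamma=1/k$. In the next lemma the number of ungrouped factors does not depend on $d$.

\begin{lem}\label{lem:group}
In $(kd)^C$ operations one can split $\{1,\dots,d\}$ into a set $J$ with $|J|\le Ck^4\log^3k$ and groups $G$ of size $k$, with $s_i\le\gamma^2L$ for $i\notin J$, so that the following holds. Let $\bar b,\bar m,\bar D$ agree with $b,m,D$ on $J$ and equal their respective minima on each group. There are $\delta_i\ge0$ with $\sum_i\delta_i\le\gamma$ such that
\[
b_i-\bar b_i\le\gamma b_i+2\delta_i,\qquad m_i-\bar m_i\le\gamma m_i+\Lambda\delta_i,\qquad
\sqrt{D_i}-\sqrt{\bar D_i}\le\gamma\sqrt{D_i}+\Lambda\delta_i .
\]
\end{lem}

Let $\Pi_G$ be the orthogonal projection onto the contrasts of $G$, that is, the vectors supported on $G$ with sum zero. Write $\Delta=X-m$, and let $\Delta_J$ be $\Delta$ with its coordinates outside $J$ set to zero. Define
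\begin{equation}\label{eq:tA}
\tA=\bar g\bar g^T+\E[UU^T]+\sum_G\bar D_GP\Pi_GP^T,
\end{equation}
where $\bar g=f(b^Tm,\bar m)$, $U=(b^T\Delta)(0,q^T)^T+P\Delta_J$, and $\bar D_G$ is the value of $\bar D$ on $G$. This matrix is computable from $A$.

The matrices $A$ and $\tA$ need not be close in the Loewner order. However, a small fraction of the runs is enough to control their difference. Let $\xi_0$ be the equal mixture of the design of Lemma \ref{lem:elem}(ii) for $z=V$ and the design of Lemma \ref{lem:elem}(i) for $z=(m-\bar m)/\|m-\bar m\|_*$.

\begin{thm}\label{thm:sur}
Every positive definite matrix $M\succeq\eps\,\mI(\xi_0)$ satisfies
\[
\big|\tr(AM^{-1})-\tr(\tA M^{-1})\big|\le C\eps\,\big\{\EI^*+\tr(\tA M^{-1})\big\}.
\]
\end{thm}

\section{Sequential Construction of Nearly EI-Optimal Designs}\label{sec:alg}

\subsection{An Implicit Candidate Pool}

Permuting the coordinates of a group changes $b^Ty$ slightly, and this can be fatal when $T$ is very short. We therefore treat the linear predictor $t$ as a separate variable. Round $\bar b$ down to multiples of $\gamma/d$ to obtain $\tilde b$, and let
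\[
\cC=\Big\{(t,y):\ t\in\{1+j\gamma\tau:\ j=-k,\dots,k\},\ \ y\in\{0,\tfrac\gamma d,\tfrac{2\gamma}d,\dots,1\}^d,\ \ |\tilde b^Ty-t|\le8\gamma\Big\}.
\]
An element of $\cC$ is assigned the information $\hat\omega(t)f(t,y)f(t,y)^T$, where $\hat\omega(t)=\omega\big(\frac{t+\eps}{1+\eps}\big)$. The pool is invariant under permutations within groups. It may be exponentially large, but it will never be listed.

\begin{lem}\label{lem:pool}
(i) For each design $\xi$ on $\cY$, some distribution on $\cC$ has information at least $(1-C\eps)\mI(\xi)$.
(ii) A distribution on $n$ elements of $\cC$ with information $M$ can be converted explicitly to a design on at most $n+1$ points of $\cY$ with information at least $(1-C\eps)M$.
\end{lem}

\subsection{The Proposed Sequential Algorithm}\label{sec:seq}

Each iteration adds a whole orbit. Let $\mathsf O(t,y)$ be the average information of $(t,\pi y)$ over all permutations $\pi$ within groups. To start the iteration, let
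\[
Q=g((1-\tau)q)g((1-\tau)q)^T+g((1+\tau)q)g((1+\tau)q)^T+PP^T .
\]
Let $\xi_1$ give weight $1/3$ to each of the points $(1\pm\tau)q$, and weight $1/3$ to the design of Lemma \ref{lem:elem}(ii) with all $z_i=1/(2d)$.

\begin{algorithm}[H]
\caption{}
\begin{algorithmic}[1]
\State Compute the standard form, the groups, $\tA$, $\xi_0$ and $\xi_1$.
\State Set $N=\lceil10^5d^2/\eps^2\rceil$ and $M_0=(d+1)Q/\eps$.
\For{$n=0,\dots,N-1$}
\State Let $\Psi_n=\tr(\tA M_n^{-1})$ and $\phi_n(t,y)=\hat\omega(t)f(t,y)^TM_n^{-1}\tA M_n^{-1}f(t,y)$.
\State Find $(t_n,y_n)\in\cC$ with $\phi_n(t_n,y_n)\ge(1-\eps)\max_{\cC}\phi_n-\eps\Psi_n/N$.
\State Set $M_{n+1}=M_n+\mathsf O(t_n,y_n)$.
\EndFor
\State Convert the equal mixture of the $N$ orbits to a design $\xi'$ by Lemma \ref{lem:pool}(ii).
\State Return $\eps\xi_0+\eps\xi_1+(1-2\eps)\xi'$, with its support reduced by Carath\'eodory's theorem.
\end{algorithmic}
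\end{algorithm}

\begin{lem}\label{lem:search}
The search in line 5 can be done in $\exp(Ck^4\log^4k)\,d^C$ operations.
\end{lem}

We count arithmetic operations, comparisons, roundings and square roots of real numbers, and evaluations of $\omega$. Lemma \ref{lem:normal} also needs the maximum of $\omega$ on an interval and the endpoints of one level set. These univariate quantities are treated as given; they have closed forms for logistic and Poisson regression.

\begin{thm}[\textbf{Approximation scheme}]\label{thm:main}
Given $\beta$, $A$ and $\eps\in(0,1)$, Algorithm 1 with accuracy parameter $c\eps$ returns a design $\xi$ on $[-1,1]^d$ with at most $(d+1)(d+2)/2+1$ support points and
\[
\Eff(\xi)\ge1-\eps .
\]
It uses at most $\exp\{C(\kappa/\eps)^9\}\,d^C$ operations. The constants do not depend on $\beta$, $F$ or the link function.
\end{thm}

Together with Proposition \ref{pro:kappa}, this gives the following at once.

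\begin{cor}\label{cor:I}
In both cases of Proposition \ref{pro:kappa}, efficiency $1-\eps$ is attained in $\exp(C\eps^{-9})\,d^C$ operations. In particular, for $d\ge3$, efficiency $1-(\log d)^{-1/9}$ is attained in $d^C$ operations, uniformly in $\beta$.
\end{cor}

\begin{rmk}
As in \cite{LD}, the matrix $A$ is computed before the iteration starts. In case (i) of Proposition \ref{pro:kappa} this needs only univariate integrals. In case (ii), $F_\beta$ is log-concave, so polynomial-time sampling methods apply \cite{LV}. It suffices to know a multiple of $A$ within a factor $1\pm\eps/d$ in the Loewner order, since this changes $\kappa$ by $O(1)$ and efficiencies by $O(\eps)$.
\end{rmk}

\subsection{Hardness for General Prediction Measures}

The dependence on $\kappa$ cannot be removed or made polynomial.

\begin{thm}[\textbf{Hardness threshold}]\label{thm:hard}
Fix $\eps>0$, and let the input $F$ be the uniform distribution on a list of rational points of $\Omega$.
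(i) For every link function it is NP-hard to find a design with $\Eff(\xi)\ge2/\pi+\eps$, even when $\beta=0$.
(ii) When $\beta=0$, and for the homoscedastic linear model with any $\beta$, a design with $\Eff(\xi)\ge2/\pi-\eps$ can be found in randomized polynomial time.
\end{thm}

Part (ii) is a direct application of Nesterov's rounding \cite{Nes}. Part (i) needs more than the hardness of quadratic maximization in \cite{BRS}, because one hidden vertex of the cube does not make a good design. The reduction must produce a distribution of hidden vertices whose second moments can be computed without finding any of them. We arrange this by secret sharing, as in zero-knowledge proofs \cite{KPT}. Broadbent and Grilo \cite{BG} used locally simulatable witnesses for a similar purpose in quantum complexity.

\section{Examples}\label{sec:ex}

\emph{Example 1.} For logistic regression $\omega=\mu'=e^\eta/(1+e^\eta)^2$, and for Poisson regression $\omega=\mu'=e^\eta$. For the probit link, $\mu'=\varphi$ and $\omega=\varphi^2/\{\Phi(1-\Phi)\}$, and $(\log\omega)''<0$ because $(\log\Phi)''>-1$. For the complementary log-log link, $\mu'=\exp(\eta-e^\eta)$ and $\omega=e^{2\eta}/\sum_{j\ge1}(e^{j\eta}/j!)$, whose denominator is log-convex. Thus $\omega$ and $\mu'$ are log-concave in all four models. Corollary \ref{cor:I} therefore covers classical I-optimality, uniform prediction over any sub-box, and prediction at one point. Theorem \ref{thm:main} also covers A-optimality: choose $F$ so that $F_\beta$ is uniform on the vertices, which gives $A\propto\Id$ and $\kappa=1$.

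\medskip\noindent
\emph{Example 2.} A space-filling pool can be exponentially inefficient. Take Poisson regression with $\beta=(0,1,\dots,1)^T$, any $F$, and a pool of $n$ points that are marginally uniform on $\Omega$, such as scrambled Sobol points. By Hoeffding's inequality, all of them have $\eta\le d/2$ with probability at least $1-ne^{-d/8}$. Since $A\preceq\EI(\xi)\mI(\xi)$, every design on the pool then has $\EI(\xi)\ge A_{00}e^{-d/2}$, where $A_{00}$ is the intercept entry.

Now give equal weights to the vertex $(1,\dots,1)$ and its $d$ neighbours. These points have $w\ge e^{d-2}$, and each $x\in\Omega$ is an affine combination of them with squared coefficients summing to at most $d^2+d$. Hence $\EI^*\le A_{00}(d+1)^3e^{2-d}$. On the event above, the best design on the pool has efficiency at most $(d+1)^3e^{2-d/2}$.

\section{Discussion}\label{sec:disc}

For first-order GLMs, the number of factors is not by itself an obstacle to finding a nearly I-optimal design. The obstacle is correlation in the prediction measure. This supports the suggestion in \cite{LD} that candidates should be adapted to $F$: our groups are determined by the slopes and by the means and variances of $F_\beta$.

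Theorem \ref{thm:main} is a complexity result. Its constants are far too large for Algorithm 1 to be run as stated, and we report no numerical study. We do not know whether classical I-optimality admits a running time polynomial in both $d$ and $1/\eps$. We also do not know whether some constant efficiency is attainable for all $F$ and all $\beta$ in logistic regression. The proof uses continuous factors and a first-order predictor, so discrete factors and interactions need further ideas.

\section*{Appendix}

For positive definite $M$ and matrices $K,H$ of the same size, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\{\tr(K^TH)\}^2\le\tr(K^TM^{-1}K)\,\tr(H^TMH).
\end{equation}

\noindent{\bf Proof of Proposition \ref{pro:kappa}}
\begin{proof}
In case (i), $F_\beta$ is a product measure. In case (ii) we use exponential tilting, as in conditional limit theorems \cite{DF}. Factors that are constant or have $\beta_i=0$ are independent of the others under $F_\beta$, so we discard them. Let $Z_i$ have the law of $\beta_ix_i$ under $F$, and let $Z_0$ have density proportional to $\mu'(\beta_0-z)^2$ on $|z|\le1+\sum_{i\ge1}|\beta_i|$, all independent. Then $F_\beta$ corresponds to conditioning on $\sum_{i\ge0}Z_i=0$.

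Multiplying every density by $e^{\lambda z}$ preserves log-concavity and this conditional law. Since zero is interior to the support of the sum, we may choose $\lambda$ so that the sum has mean zero. Let $\sigma^2$ be its variance, let $\zeta_i$ be the standardized $Z_i$ under the tilted product law, and let $\E'$ denote the conditional expectation.

Sums of independent log-concave variables are log-concave. A log-concave density with variance $v^2$ is at most $1/v$ everywhere and at least $1/(8v)$ at its mean \cite[Lemma 5.5]{LV}. Call an index set $S$ heavy if $\sum_{i\in S}\operatorname{var}Z_i\ge\sigma^2/6$. For heavy $S$, the conditional law of $(Z_i)_{i\notin S}$ has density
\[
\ell=p_S\Big(-\sum_{i\notin S}Z_i\Big)\Big/p(0)\le8\sqrt6<20
\]
relative to the product law, where $p_S$ and $p$ are the densities of the sum over $S$ and of the total. For $i\notin S$ the conditional density of $\zeta_i$ is thus at most 20, so its conditional variance is at least $1/4800$. The variables $\zeta_i$ and $\zeta_i\zeta_j$ $(i<j)$ are orthonormal under the product law. Bessel's inequality gives
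\[
\sum_{i\notin S}(\E'\zeta_i)^2+\sum_{i<j,\ i,j\notin S}(\E'\zeta_i\zeta_j)^2\le\E\ell^2\le20 .
\]
Hence the sum of $R_{ij}^2$ over distinct $i,j\notin S$ is at most $C$.

If no single index is heavy, a greedy choice gives three disjoint heavy sets. Every pair $i,j$ avoids one of them, so $\kappa\le C$. If $\{l\}$ is heavy, the matrix $R'$ obtained by deleting index $l$ satisfies $\|R'-\Id\|_F\le C$. For $l=0$ we have $R'=R$. For $l\ge1$, positive semidefiniteness of $R$ gives $\sum_{j\ne l}R_{lj}^2\le\|R'\|\le C$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:normal}}
\begin{proof}
Rescale so that $\max_\Omega w=w(x^0)=1$, and write $v(x)=\sqrt{w(x)}\,g(x)$. Suppose $w(x)<1/36$ and let $x'=(x+x^0)/2$. Log-concavity gives $w(x')\ge\sqrt{w(x)}$. Since $g(x)=2g(x')-g(x^0)$, we have $v(x)=\alpha v(x')-\alpha'v(x^0)$ with $0<\alpha\le2/\sqrt6$ and $0<\alpha'\le1/6$. As $\alpha+\alpha'<1$, the matrix $v(x)v(x)^T$ is dominated by a convex combination of $v(x')v(x')^T$ and $v(x^0)v(x^0)^T$. Finitely many such replacements move any design into $\{w\ge1/36\}$ without loss of information.

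If all slopes vanish, take $y_i=(1+x_i)/2$, $b_i=2/d$, $\tau=1$ and $\omega\equiv1$. Otherwise choose $y_i=(1\pm x_i)/2$ so that $\eta$ equals a constant plus $b^Ty$, with $b_i=2|\beta_i|$. The values of $b^Ty$ with $w\ge1/36$ form an interval $T\subseteq[0,\sum b_i]$ of positive length. After replacing every $y_i$ by $1-y_i$ if necessary, its midpoint is at most $\sum b_i/2$. Divide $b$ by this midpoint. Then $T=[1-\tau,1+\tau]\subseteq[0,2]$ and $\sum b_i\ge2$.

Finally, if $b_i>2$, every remaining point has $y_i\le2/b_i$. Replace $y_i$ by $b_iy_i/2$ and $b_i$ by 2. These changes act on $A$ and $\mI(\xi)$ by the same congruence, change correlations only in sign, and map $\Omega$ into the nonnegative orthant. Dividing $A$ by $A_{00}$ completes the proof.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:elem}}
\begin{proof}
(i) Let $z^\pm$ be the positive and negative parts of $z$, and let $y^\pm=(1-b^Tz^\pm/2)q+z^\pm/2$. These points lie in $[0,1]^d$, satisfy $b^Ty^\pm=1$, and have $g(y^+)-g(y^-)=Pz/2$. Give them equal weights and use $\omega\ge1/36$ and $(uu^T+vv^T)/2\succeq(u-v)(u-v)^T/4$.

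(ii) We use systematic sampling \cite{Mad}. Starting at zero, place half-open intervals of lengths $z_i$ end to end, in decreasing order of $b_i$. For $u$ uniform on $[0,1)$, select the intervals that contain one of $u,u+1,u+2,\dots$. Index $i$ is selected with probability $z_i$, and at most $d+1$ selections occur. By monotonicity, the sum of the selected $b_i$ is at most $\max_ib_i+b^Tz\le3$.

Multiply the indicator vector of the selection coordinatewise by the first $d$ entries of an independent random row of a Sylvester--Hadamard matrix of order between $d$ and $2d$. The resulting vector $z'$ has $\|z'\|_*\le3$ and $\E[z'z'^T]=\diag(z)$. Now mix the designs of part (i) for $z'/3$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:lower}}
\begin{proof}
Clearly $V_i\le1$. If $a>0$ then $b_iV_i\le\sqrt{b_iD_i}/a$, and if $a=0$ then $b_iV_i=0$. Thus $\|V\|_*\le1$.

Let $M$ be the information matrix of a nonsingular design on $\cY$ and let $\Psi=\tr(AM^{-1})$. Then $A\preceq\Psi M$. Testing this on the coordinate vectors and on $(0,b^T)^T$ gives $1\le\Psi$, $m_i^2+D_i\le\Psi$ and $(b^Tm)^2\le4\Psi$.

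Apply \eqref{eq:cs} with $K=\diag(\sqrt{D_i})R^{1/2}$ and $H=\diag(\sqrt{D_i}/M_{ii})$, each with a zero row added for the intercept. We have $KK^T\preceq A$, and $(R^{1/2})_{ii}\ge\kappa^{-1/2}$ because $R^{1/2}\succeq R/\|R\|^{1/2}$. It follows that $\sum_iD_i/M_{ii}\le\kappa\Psi$. Since $M_{ii}\le1$ and $\sum_ib_iM_{ii}\le2$,
\[
L=\sum_iD_i+a^2\le\Big(1+\sum_ib_iM_{ii}\Big)\sum_i\frac{D_i}{M_{ii}}\le3\kappa\Psi .
\]
Now take the infimum over designs.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:group}}
\begin{proof}
Put the at most $k^2$ indices with $s_i>\gamma^2L$ into $J$. Attach to each other index the point $(b_i/2,\,m_i/\Lambda,\,\sqrt{D_i}/\Lambda)\in[0,1]^3$, and proceed in rounds.

Suppose $n$ indices remain. Divide $[0,1]$ into $[0,\gamma/n^2]$ and the parts of the intervals $((1-\gamma)^{j+1},(1-\gamma)^j]$ that lie above it. This divides $[0,1]^3$ into at most $\{2+k\log(kn^2)\}^3$ cells. In each cell form as many groups of size $k$ as possible, and set $\delta_i=\gamma/n^2$ for their members. The three inequalities hold for these indices.

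At most $k\{2+k\log(kn^2)\}^3$ indices remain, which is at most $n/2$ whenever $n\ge n_*=Ck^4\log^3k$. Stop when $n<n_*$ and add the remaining indices to $J$, with $\delta_i=0$ on $J$. A round contributes at most $\gamma/n$ to $\sum\delta_i$, so the total is at most $2\gamma/n_*\le\gamma$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:sur}}
\begin{proof}
Write $\langle u,v\rangle=u^TM^{-1}v$, $|u|^2=\langle u,u\rangle$, $\Psi=\tr(\tA M^{-1})$ and $B=P^TM^{-1}P$. Let $S$ be the complement of $J$ and $W=P\Delta_S$. Then $g(X)=g(m)+U+W$, where $U$ and $W$ are centred. Hence
\begin{align*}
\tr(AM^{-1})&=|g(m)|^2+\E|U|^2+\E|W|^2+2\E\langle U,W\rangle,\\
\Psi&=|\bar g|^2+\E|U|^2+\sum_G\bar D_G\tr(\Pi_GB).
\end{align*}
If $M\succeq ZZ^T$, then $Z^TM^{-1}Z\preceq\Id$. The choice of $\xi_0$ therefore gives
\begin{equation}\label{eq:base}
|P(m-\bar m)|^2\le\frac C\eps\|m-\bar m\|_*^2,\qquad \diag(\sqrt{V_i})\,B\diag(\sqrt{V_i})\preceq\frac C\eps\Id .
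\end{equation}
Let $\Gamma$ and $\bar\Gamma$ be the $S\times S$ matrices with entries $\sqrt{D_iD_j}B_{ij}$ and $\sqrt{\bar D_i\bar D_j}B_{ij}$. Since $\bar D_i\le D_i=V_is_i$, both are at most $(C/\eps)\diag(s_i)_{i\in S}$. By Lemmas \ref{lem:lower} and \ref{lem:group} and $\|\Gamma\|_F^2\le\|\Gamma\|\tr\Gamma$,
\begin{equation}\label{eq:gam}
\|\Gamma\|\le\frac{C\gamma^2L}\eps,\qquad\|\Gamma\|_F\le\frac{C\gamma L}\eps,\qquad
\frac{\gamma L}\eps\le\frac{3\eps\,\EI^*}\kappa .
\end{equation}

\emph{The mean.} We have $g(m)-\bar g=P(m-\bar m)$ and $\|m-\bar m\|_*\le\gamma\|m\|_*+2\gamma\Lambda\le4\gamma\sqrt{\EI^*}$. By \eqref{eq:base}, $|g(m)-\bar g|^2\le C\eps^2\EI^*$. As $|\bar g|^2\le\Psi$, the numbers $|g(m)|^2$ and $|\bar g|^2$ differ by at most $C\eps(\EI^*+\Psi)$.

\emph{The grouped factors.} We pass from $\E|W|^2=\tr(R_{SS}\Gamma)$ to the last term of $\Psi$ in three steps. First,
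\[
|\tr(R_{SS}\Gamma)-\tr\Gamma|\le\kappa\|\Gamma\|_F\le C\eps\,\EI^*.
\]
Second, for $D_i>0$ we have $1-\bar D_i/D_i\le2\gamma+2\Lambda\delta_i/\sqrt{D_i}$ and $s_i/\sqrt{D_i}=\sqrt{D_i}+a\sqrt{b_i}\le\Lambda+\sqrt{2L}$. Thus
\[
0\le\tr\Gamma-\tr\bar\Gamma\le\frac C\eps\sum_{i\in S,\,D_i>0}s_i\Big(1-\frac{\bar D_i}{D_i}\Big)
\le\frac{C\gamma}\eps\big\{L+\Lambda(\Lambda+\sqrt{2L})\big\}\le C\eps\,\EI^*.
\]
Third, with $1_G$ the indicator vector of $G$,
\[
0\le\tr\bar\Gamma-\sum_G\bar D_G\tr(\Pi_GB)=\frac1k\sum_G1_G^T\bar\Gamma1_G\le\frac{C\gamma L}\eps\le C\eps\,\EI^*.
\]

\emph{The cross term.} Here we need a bound that does not grow with $|J|$. Let $\zeta_i=\Delta_i/\sqrt{D_i}$, taking an independent standardized variable when $D_i=0$. The components of $U$ lie in the space of random variables spanned by $b^T\Delta$ and $(\zeta_j)_{j\in J}$. Let $\zeta_i'$ be the $L^2$ projection of $\zeta_i$ onto this space.

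For orthonormal eigenvectors $v$ of $R_{JJ}$ with eigenvalues $\lambda\ge1/2$, the variables $v^T\zeta_J/\sqrt\lambda$ are orthonormal. Together they contribute at most $2\|R_{SJ}\|_F^2\le2\kappa^2$ to $\sum_{i\in S}\E\zeta_i'^2$. At most $4\kappa^2$ eigenvalues are below $1/2$, so at most $4\kappa^2+1$ further variables $Z$ complete an orthonormal basis. Each contributes $\sum_{i\in S}(\E Z\zeta_i)^2\le\|R\|\le\kappa$. Therefore $\sum_{i\in S}\E\zeta_i'^2\le7\kappa^3$.

Let $W'=\sum_{i\in S}\zeta_i'\sqrt{D_i}\,Pe_i$, where $e_i$ is the $i$th coordinate vector. Then $\E\langle U,W\rangle=\E\langle U,W'\rangle$, and \eqref{eq:gam} gives $\E|W'|^2\le7\kappa^3\|\Gamma\|\le C\eps^3\EI^*$. Since $\E|U|^2\le\Psi$, the cross term is at most $C\eps(\EI^*+\Psi)$ in absolute value. Adding the estimates proves the theorem.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:pool}}
\begin{proof}
By Lemma \ref{lem:group}, every $y\in[0,1]^d$ satisfies
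\begin{equation}\label{eq:b}
0\le b^Ty-\tilde b^Ty\le\gamma\,b^Ty+3\gamma .
\end{equation}
(i) Let $y\in\cY$ and $t=b^Ty$. Round $t$ and the coordinates of $y$ randomly and without bias to neighbouring grid values $(t',y')$. Then $|\tilde b^Ty'-t'|\le2\gamma+5\gamma+\gamma$, so $(t',y')\in\cC$. As $f$ is affine, $g(y)g(y)^T\preceq\E[f(t',y')f(t',y')^T]$. Moreover $t'+\eps=t+\eps t''$, where $t''=1+(t'-t)/\eps\in T$. Log-concavity and $1/36\le\omega\le1$ give $\hat\omega(t')\ge36^{-\eps}\omega(t)$.

(ii) Let $(t,y)\in\cC$. By \eqref{eq:b}, $b^Ty\le3$ and $|b^Ty-t|\le14\gamma\le\eps$. Since $q_i\le1/2$, the point
\[
y^\circ=\frac{y+(t-b^Ty+\eps)q}{1+\eps}
\]
lies in $[0,1]^d$. Also $b^Ty^\circ=(t+\eps)/(1+\eps)\in T$, so $y^\circ\in\cY$ and $w(y^\circ)=\hat\omega(t)\le36w(q)$. From $f=f(t,y)=(1+\eps)g(y^\circ)-\eps g(q)$ we obtain
\[
\hat\omega(t)ff^T\preceq(1+2\eps)\big\{(1+\eps)w(y^\circ)g(y^\circ)g(y^\circ)^T+36\eps\,w(q)g(q)g(q)^T\big\}.
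\]
Replace $(t,y)$ by $y^\circ$ and $q$, with weights proportional to $1+\eps$ and $36\eps$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:search}}
\begin{proof}
The vectors $g((1\pm\tau)q)$ and the columns of $P$ span $\R^{d+1}$, so $Q$ is positive definite. For $(t,y)\in\cC$, the vector $f=f(t,y)$ is a combination of them with squared coefficients summing to at most $d+1$. Hence
\begin{equation}\label{eq:width}
ff^T\preceq(d+1)Q=\eps M_0\preceq\eps M_n .
\end{equation}

Let $E_G$ be the range of $P\Pi_G$. Let $E_0$ be spanned by $g(0)$, $g(q)$ and the vectors $Pz$ with $z$ constant on each group. The range of $P$ is complementary to the span of $g(0)$ and $g(q)$, and the kernel of $P$ is spanned by the constant vector $q$. So $\R^{d+1}$ is the direct sum of $E_0$ and the $E_G$.

Take any basis of $E_0$, and for each $E_G$ the image under $P$ of an orthonormal basis of contrasts. In these coordinates $f=(f_0,(\Pi_Gy)_G)$, where $f_0$ is affine in $t$, the group sums of $y$, and $(y_j)_{j\in J}$. Averaging over permutations gives
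\[
\mathsf O(t,y)=\hat\omega(t)\Big[f_0f_0^T\oplus\bigoplus_G\frac{\|\Pi_Gy\|^2}{k-1}\Id\Big].
\]
The matrices $Q$ and $\tA$ are also block diagonal with scalar blocks on the $E_G$, and hence so is $M_n$. By \eqref{eq:tA}, the block of $\tA$ on $E_0$ has rank at most $r=|J|+2$. We can therefore compute a matrix $H$ with $r$ columns and numbers $c_G\ge0$ such that
\begin{equation}\label{eq:phi}
\phi_n(t,y)=\hat\omega(t)\Big\{\|H^Tf_0\|^2+\sum_Gc_G\|\Pi_Gy\|^2\Big\}.
\end{equation}

Put $v=H^Tf_0$. By \eqref{eq:width}, $\|v\|^2\le\Psi_n$. Let $u$ range over an $\eps$-net of the unit sphere of $\R^r$, obtained from a grid, of size at most $(Cr/\eps)^r$. Let $\lambda$ range over the multiples of $\sqrt{\eps\Psi_n/N}$ in $[0,\sqrt{\Psi_n}]$. Since $2\lambda u^Tv-\lambda^2=(u^Tv)^2-(\lambda-u^Tv)^2$,
\[
(1-\eps)\|v\|^2-\eps\Psi_n/N\le\max_{u,\lambda}\,(2\lambda u^Tv-\lambda^2)\le\|v\|^2 .
\]
As $\hat\omega\le1$, it suffices to maximize $2\lambda u^TH^Tf_0+\sum_Gc_G\|\Pi_Gy\|^2$ over $\{y:(t,y)\in\cC\}$ for each triple $(t,u,\lambda)$, and to keep the maximizer with the largest $\phi_n$.

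This objective is a constant plus a sum of terms, one for each group and each $j\in J$. For a fixed group sum, $\|\Pi_Gy\|^2$ is largest when at most one coordinate in $G$ differs from 0 and 1, and such a vector lies on the grid. So each group offers at most $k^2d+1$ choices. The only coupling is through $\tilde b^Ty$, whose partial sums are multiples of $(\gamma/d)^2$ in $[0,3]$. Dynamic programming over these partial sums solves the problem exactly in $(kd)^C$ operations. The bound on $|J|$ gives the stated total.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
We show that parameter $\eps$ gives efficiency $1-C\eps$. Let $\Psi_\cC>0$ be the infimum of $\tr(\tA M^{-1})$ over the nonsingular information matrices $M$ of distributions on $\cC$. Mix a nearly optimal design on $\cY$ with weight $\eps$ on $\xi_0$. Theorem \ref{thm:sur} and Lemma \ref{lem:pool}(i), applied to this mixture, give
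\begin{equation}\label{eq:up}
\Psi_\cC\le(1+C\eps)\EI^*.
\end{equation}

By \eqref{eq:cs} with $KK^T=\tA$ and $H=M_n^{-1}K$, we have $\max_\cC\phi_n\ge\Psi_n^2/\Psi_\cC$. By \eqref{eq:width}, $\mathsf O=\mathsf O(t_n,y_n)\preceq\eps M_n$, and so
\[
M_{n+1}^{-1}\preceq M_n^{-1}-\frac{M_n^{-1}\mathsf OM_n^{-1}}{1+\eps}.
\]
Since \eqref{eq:phi} is constant on orbits, $\Psi_{n+1}\le\Psi_n-\phi_n(t_n,y_n)/(1+\eps)$. Suppose $N\Psi_N>\Psi_\cC$. Then $\Psi_n/N\le\Psi_n^2/\Psi_\cC$ for all $n\le N$, and line 5 gives $\Psi_n-\Psi_{n+1}\ge(1-3\eps)\Psi_n^2/\Psi_\cC$. Thus $1/\Psi_{n+1}-1/\Psi_n\ge(1-3\eps)/\Psi_\cC$. Summing over $n$, we conclude in either case that
\begin{equation}\label{eq:wynn}
N\Psi_N\le\Psi_\cC/(1-3\eps).
\end{equation}

Lemma \ref{lem:elem} gives $\mI(\xi_1)\succeq Q/(31104\,d)$, so $\eps\,\mI(\xi_1)\succeq M_0/N$. With Lemma \ref{lem:pool}(ii), the output $\xi$ satisfies $\mI(\xi)\succeq(1-C\eps)M_N/N$. By \eqref{eq:up} and \eqref{eq:wynn}, $\tr(\tA\,\mI(\xi)^{-1})\le(1+C\eps)\EI^*$. Since also $\mI(\xi)\succeq\eps\,\mI(\xi_0)$, Theorem \ref{thm:sur} gives $\EI(\xi)\le(1+C\eps)\EI^*$.

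It remains to represent an orbit without listing it. Average over the $k!$ permutations of one group at a time. After each group, reduce the support to $O(d^2)$ points by Carath\'eodory's procedure, keeping the first and second moments of $y$. The result is a distribution on $\cC$ with information exactly $\mathsf O(t,y)$. The same procedure reduces the final design to the stated size. By Lemma \ref{lem:search}, the total cost is $\exp(Ck^4\log^4k)\,d^C\le\exp\{C(\kappa/\eps)^9\}\,d^C$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:hard}}

The notation of Section \ref{sec:group} is not used here. We first prove two lemmas.

\begin{lem}\label{lem:sim}
There is $\alpha>0$ for which it is NP-hard to distinguish the following two types of systems of Boolean constraints. In both, each constraint involves at most 27 bits and any two constraints are jointly satisfiable.

\emph{Yes:} There is a random assignment satisfying all constraints whose restriction to the bits of any two constraints is uniform over the assignments satisfying those two.

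\emph{No:} Every assignment violates at least a fraction $\alpha$ of the constraints.
\end{lem}

\begin{proof}
By the PCP theorem \cite{ALMSS}, for some $\alpha>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from those in which every assignment violates a fraction $30\alpha$ of the clauses. Work modulo 2 and write each variable as the sum of three new bits, its shares. A clause has the form $\ell_1\ell_2\ell_3=0$, where $\ell_s=\ell_{s1}+\ell_{s2}+\ell_{s3}$ and $\ell_{si}$ is a share or its complement.

For each clause introduce a $3\times27$ array of new bits and 30 constraints: each row sums to zero, and column $(i,j,l)\in\{1,2,3\}^3$ sums to $\ell_{1i}\ell_{2j}\ell_{3l}$. For given shares, these constraints are solvable if and only if the clause holds. This gives the No property.

Any two constraints leave out one row constraint and one column constraint of each array. The entries outside that row and column can be chosen freely, and they determine the other array entries in the two constraints. Thus the two constraints have the same positive number of solutions for every value of the shares.

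For a satisfiable formula, split a satisfying assignment into uniformly random shares, and choose the arrays independently and uniformly among their solutions. The free entries above are then independent uniform bits. The two constraints involve at most two shares of any variable, and these shares are also independent and uniform. This gives the Yes property.
\end{proof}

\begin{lem}\label{lem:space}
Fix $\theta>\sqrt{2/\pi}$. From a system as in Lemma \ref{lem:sim} one can compute in polynomial time a subspace $\mathcal W\subseteq\R^{d_0}$ and a rational symmetric $d_0\times d_0$ matrix $M$, with unit diagonal and entries in $[-1,1]$, such that:

\emph{Yes:} $M=\E[xx^T]$ for a random vector $x\in\mathcal W\cap\{-1,1\}^{d_0}$.

\emph{No:} $\|x\|_1\le\theta\sqrt{d_0}\,\|x\|$ for all $x\in\mathcal W$.
\end{lem}

\begin{proof}
The subspace and its analysis follow \cite{BRS}, using Khot's smooth repetition \cite{Kho}. We give the details because $M$ depends on the construction. Fix constants $r\le n$, to be chosen below.

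A \emph{vertex} $v$ is an $n$-tuple of constraints. A \emph{label} of $v$ consists of one satisfying local assignment for each position, with no consistency required between positions. Number the labels by integers up to $\ell=2^{27n}$. A \emph{question} $u$ is drawn from $v$ by choosing $r$ positions uniformly and replacing the constraint in each by the name of a uniformly chosen bit in it. Restriction maps labels of $v$ to labels of $u$. Its fibres have size at most $t=2^{27r}$, and two distinct labels of $v$ have the same restriction with probability at most $r/n$.

In the No case, any labelling of all vertices and questions is consistent on a random pair $(v,u)$, with $v$ uniform, with probability at most $\rho^r$, for an absolute constant $\rho<1$. Indeed, conditioning on the chosen positions and the constraints elsewhere leaves the $r$-fold repetition of the constraint-versus-bit game. That game has value at most $1-\alpha/27$ and answers of bounded size, so the value of its repetition decays exponentially in $r$ by Raz's theorem \cite{Raz}.

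Consider families of real vectors $a_v$, indexed by the labels of $v$, such that the vector $a_u$ of fibre sums of $a_v$ depends only on $u$. Let $\mathcal W$ consist of the vectors
\[
x_{v,z}=\sum_la_{v,l}z_l,\qquad z\in\{-1,1\}^\ell,
\]
arising from these families. Define $M_{(v,z),(v',z')}=\E[z_lz'_{l'}]$, where the pair of labels $(l,l')$ is drawn independently across positions, uniformly from the joint solutions of the two constraints in each position. Both $\mathcal W$ and $M$ are computable in polynomial time. In the Yes case, use an independent copy of the random assignment in each of the $n$ positions. This gives every vertex a label $l(v)$, and $x_{v,z}=z_{l(v)}$ lies in $\mathcal W$ and has second moment matrix $M$.

In the No case, suppose that some $x\in\mathcal W$ has $\E_v\|a_v\|^2=1$ and $\E_{v,z}|x_{v,z}|>\theta$. The Berry--Esseen theorem, in the form of \cite[Theorem 4.2]{BRS}, gives
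\[
\E_z|x_{v,z}|\le\sqrt{2/\pi}\,\|a_v\|+C_0\|a_v\|_\infty
\]
with an absolute constant $C_0$. Hence $\E_v\|a_v\|_\infty>3\delta$, where $\delta=(\theta-\sqrt{2/\pi})/(3C_0)$. Call $v$ good if $\|a_v\|_\infty\ge\delta$ and $\|a_v\|\le1/\delta$. The other vertices contribute at most $2\delta$ to this expectation, so a fraction at least $\delta^2$ of the vertices is good.

Choose $r$ with $\rho^r<\delta^6/8$. A good vertex has at most $16t^2/\delta^4$ labels with $|a_{v,l}|\ge\delta/(4t)$. Choose $n$ so large that these lie in distinct fibres with probability at least $1/2$. On that event the fibre of the largest entry has sum at least $3\delta/4$ in absolute value. Every fibre with such a sum contains an entry of absolute value at least $\delta/2$, so there are at most $4/\delta^4$ of them.

Label each $v$ by an entry of $a_v$ of largest absolute value. Label each $u$ by a random entry of $a_u$ of absolute value at least $3\delta/4$, if there is one. The probability of consistency is at least $\delta^2\cdot\frac12\cdot\delta^4/4>\rho^r$, a contradiction.
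\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
In both parts $w$ and $\mu'$ are constant, and we rescale them to one.

(i) Choose $\theta>\sqrt{2/\pi}$ and an integer $p$ with $\theta^2(p+1)/p<2/\pi+\eps$, and apply Lemma \ref{lem:space}. If some column of $M$ is outside $\mathcal W$, the system is of type No. Otherwise let $d=pd_0$, and let $F$ be the law of $(\sigma_1M_j,\dots,\sigma_pM_j)$, where $M_j$ is a uniformly chosen column of $M$ and the $\sigma_i$ are independent random signs. Then
\[
A=\diag(1,M^2/d_0,\dots,M^2/d_0).
\]
In the Yes case, the law of $(\sigma_1x,\dots,\sigma_px)$ is a design with information $\diag(1,M,\dots,M)$. Mixing it with a vanishing weight of a nonsingular design gives $\EI^*\le1+p\tr(M)/d_0=1+p$.

In the No case, let $\Pi$ be the orthogonal projection onto $\mathcal W$. For $x\in[-1,1]^{d_0}$,
\[
\|\Pi x\|^2=x^T\Pi x\le\|\Pi x\|_1\le\theta\sqrt{d_0}\,\|\Pi x\|.
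\]
So each of the $p$ diagonal blocks $B$ of a nonsingular $\mI(\xi)$ satisfies $\tr(\Pi B\Pi)\le\theta^2d_0$. Since $\tr(M\Pi)=d_0$, inequality \eqref{eq:cs} gives $\tr(M^2B^{-1})/d_0\ge\theta^{-2}$. The corresponding block of $\mI(\xi)^{-1}$ dominates $B^{-1}$, so $\EI(\xi)\ge p/\theta^2$ for every design.

In the Yes case, a design with efficiency at least $2/\pi+\eps$ has $\EI(\xi)<p/\theta^2$. Evaluating the criterion at such a design thus distinguishes the two cases.

(ii) Every information matrix has diagonal entries at most one and so is dominated by a correlation matrix of order $d+1$. Semidefinite programming, followed by mixing with $\Id$, gives a correlation matrix $B\succeq\eps\,\Id$ with $\tr(AB^{-1})\le(1+C\eps)\EI^*$. Draw $(Z_0,\dots,Z_d)\sim N(0,B)$ and set $x_i=\operatorname{sign}(Z_0Z_i)$. As in \cite{Nes},
\[
\E[g(x)g(x)^T]=\frac2\pi\big(\arcsin B_{ij}\big)_{i,j}\succeq\frac2\pi B,
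\]
by the Schur product theorem and the nonnegativity of the Taylor coefficients of $\arcsin$. By Hoeffding's inequality, polynomially many independent draws estimate all entries within $\eps^2/(d+1)$ with high probability. Their empirical distribution then has efficiency at least $2/\pi-C\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
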